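# Characterizing Action Models via Privatized Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Epistemic Logic describes a change of beliefs by an action model. Schlögl, Kuznets, and Cignarale synthesize especially simple action models, the privatized updates, which deliver propositional information to chosen levels of the agents' belief hierarchies. In a distributed system such a message may overtake any other change of beliefs, so we ask which changes commute with it. We consider arbitrary bisimilarity-respecting operations on finite transitive and euclidean Kripke models over infinitely many atoms. The answer has two parts.

(I) An operation is the update with a finite multi-pointed action model if and only if it (a) neither inspects nor alters the atoms outside some finite set, (b) commutes with the privatized updates about those outside atoms that leave a fixed finite set of formulas undisturbed, and (c) turns $m$ worlds into $o(m^2)$ worlds, up to bisimilarity. Under (a) and (b) alone, growth is at most linear or at least quadratic, and quadratic growth occurs. The same holds for serial inputs.

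(II) An everywhere applicable action model without factual change commutes with all privatized updates exactly when it is equivalent to one with propositional preconditions. We determine which of these updates can be iterated without blow-up. We also determine the goals that can be enforced by a total operation that commutes with all privatized updates, keeps the actual facts, and does nothing when the goal already holds.

## 1 Introduction

*Dynamic epistemic logic* (DEL) [2, 8] represents beliefs by Kripke models and communication by *action models*. With distributed systems in mind, Schlögl, Kuznets, and Cignarale [15] study goals of *deterministic belief increase* (DBI), such as $B_a(p\land B_bq)$. For each such goal $\varphi$ they build a privatized action model $\mathcal U_\varphi$ and apply it by the *pointed update* $\odot$, which keeps only the reachable part of the product. This *privatized update* is always defined, makes $\varphi$ true, enlarges the model at most linearly, and is idempotent.

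We start from two questions that look unrelated:

- Messages in a distributed system arrive in no fixed order. This is harmless for privatized updates, because they commute with one another. *What else commutes with them?* The answer limits every extension of the method of [15] that is meant to tolerate reordering.
- An action model is a recipe, with events, arrows, and preconditions. Suppose we only see which beliefs an operation turns into which. *How can we tell whether there is an action model behind it?*

We show that the first question settles the second. Say that an operation has *footprint* $(\Sigma,\Delta)$ if it behaves as though it read only the formulas in the finite set $\Sigma$ and wrote only the atoms in $\Delta$. Definition 8 expresses this through inputs and outputs alone. Its main requirement is commutation with the privatized updates that do not change the truth of formulas in $\Sigma$ and do not mention $\Delta$. Our main result, Theorem 18, is a dichotomy:

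> *A bisimilarity-respecting operation on finite K45 (or KD45) models with footprint $(\Sigma,\Delta)$ either is the pointed update with a finite action model whose preconditions are Boolean combinations of $\Sigma$ and whose postconditions concern $\Delta$, or needs $\Omega(m^2)$ worlds in the worst case on inputs with $m$ worlds.*

Every action model has a footprint and linear growth, so this characterizes action models. The events are not assumed to exist: we recover them from the values of the operation on finitely many test models.

The theorem also tells when preconditions of modal depth $d$ suffice (Corollary 19). For $d=0$, the criterion is commutation with all privatized updates. This case is of particular interest, since planning is decidable with propositional preconditions [20] and undecidable at depth one [1].

Finally, we locate the method of [15] among the operations that commute with all privatized updates. Such an operation has an idempotent action model without postconditions only if it has a deterministic propositional one (Theorem 23). If it is total, keeps the actual facts, and leaves the models of its goal unchanged, then that goal can go beyond DBI only by propositional guards (Theorem 25). So the extension to disjunctions and negations of beliefs proposed in [15] cannot in general keep all these properties.

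Our proofs need infinitely many atoms and transitive, euclidean outputs. They do not cover operations defined only on S5 models, a class that privatized updates do not preserve.

*Related work.* Earlier characterizations of product update take events or transitions as given. Van Benthem, Gerbrandy, Hoshi, and Pacuit [3] identify the forests of event sequences that DEL generates, through properties such as perfect recall and no miracles; see also [14, 18]. In these settings one knows from which old world each new world descends, whereas we have to derive it. Every finite refinement of a given finite model results from an action model [7], but that action model depends on the input. Klein and Rendsvig [12] treat action models as maps on models modulo equivalence, as we do, and prove that these maps are continuous. We know of no earlier necessary and sufficient condition on such a map that does not refer to events.

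That propositional action models commute is well known and is used in [13]; we prove a converse. Yamada [19] studies commutativity and idempotence for public announcements.

Several tools are borrowed. Read and write sets are due to Bernstein [4]. Following data through an operation by tagging them is the idea behind parametricity [17] and origin semantics [6]. Testing updates on canonical models and reading Kripke models as action models are familiar from [7, 9, 10]. Linear size increase characterizes a class of tree translations in [11], where the translation is already assumed to come from a transducer. The term *conflict-free* is taken from [16].

*Paper organization.* Section 2 gives a motivating example and recasts the updates of [15] as operations on trees. Section 3 proves the characterization. Section 4 treats the operations that commute with every privatized update, and Section 5 concludes.

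## 2 Formal Preliminaries and Motivation

Fix a finite set $\mathcal A$ of at least two agents and a countably infinite set $\mathit{Prop}$ of atoms. Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\land\varphi)\mid B_i\varphi ,$$
with the usual abbreviations, including $\widehat B_i:=\neg B_i\neg$.

**Example 1** (Three reports). Ada ($a$) privately receives a report about Ben ($b$).

- $f_1$: "Ben has settled whether $p$." Each world that Ada considers possible splits into two copies. Ben retains his $p$-worlds in one and his $\neg p$-worlds in the other.
- $f_2$: "Ben considers $p$ possible." Ada discards the worlds where $B_b\neg p$ holds.
- $f_3$: "Ben has settled everything." Each world $v$ that Ada considers possible splits into copies $v_Z$, one for each set $Z$ of at most one $b$-successor of $v$. In $v_Z$, Ben retains only $Z$.

Let the agents initially be commonly ignorant about $p$, and let the privatized update for $B_aB_b\neg p$ be in transit. If it arrives after $f_2$, Ada stays consistent. If it arrives before $f_2$, she discards all her worlds. The conflict arises because the message changes the formula $B_b\neg p$, which $f_2$ reads.

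For $f_1$ and $f_3$, the order of arrival never matters. Still, $f_1$ and $f_2$ are given by action models, and $f_3$ will turn out not to be.

**Definition 2** (Belief state). A *belief state*, or *state*, is a finite pointed Kripke model $\mathcal M=\langle S,R,V,w\rangle$ in which every $R_i$ is transitive and euclidean and every world is reachable from the actual world $w$. We write $|\mathcal M|$ for $|S|$ and $\simeq$ for bisimilarity [5]. The *valuation* of a world is the set of atoms true there.

The condition on $R_i$ says exactly that
$$vR_iu\quad\Longrightarrow\quad R_i(u)=R_i(v).\tag{1}$$

**Definition 3** (Action model, pointed update). An *action model* $\mathcal U=\langle E,Q,\mathsf{pre},\mathsf{post},E_0\rangle$ consists of a finite transitive and euclidean frame $\langle E,Q\rangle$ of *events*, a set $E_0\subseteq E$ of *points*, and, for each event $e$, a formula $\mathsf{pre}(e)$ and an assignment $\mathsf{post}(e)$ of truth values to finitely many atoms.

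It is *applicable* to $\mathcal M$ if $w$ satisfies the precondition of exactly one point $e_0$. In that case take the pairs $(v,e)$ with $\mathcal M,v\vDash\mathsf{pre}(e)$, relate them componentwise, and give $(v,e)$ the valuation of $v$ overwritten by $\mathsf{post}(e)$. The *pointed update* $\mathcal M\odot\mathcal U$ is the part reachable from $(w,e_0)$.

By (1), the result is a state. In [15] there is one point and there are no postconditions; our convention for several points follows [12].

A sequence of agents is *alternating* if consecutive agents in it differ.

**Definition 4** (Belief tree). A *belief tree* is a finitely branching rooted tree with valuations on its nodes and agents on its edges, such that the agents along each branch alternate and there are finitely many subtrees up to isomorphism. An *$i$-child* is a node entered by an edge labeled $i$. The *agent sequence* of a node lists the agents on the path to it. Its *trace* lists the valuations and the agents on that path.

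The tree $T(\mathcal M)$ consists of the walks $wR_{i_1}v_1\cdots R_{i_k}v_k$ with $i_1\dots i_k$ alternating, each with the valuation of its endpoint.

A bisimulation between trees can be restricted to the pairs reached from the roots by simultaneous steps within it. Related nodes then have equal traces and related parents. Consequently, deleting or relabeling nodes according to their traces preserves bisimilarity.

**Lemma 5** (States as trees).

1. *Every belief tree is isomorphic to some $T(\mathcal M)$.*
2. *$\mathcal M\simeq\mathcal N$ iff $T(\mathcal M)\simeq T(\mathcal N)$.*
3. *If $T(\mathcal M)$ has $N$ nodes with the same agent sequence and pairwise non-bisimilar subtrees, then every state bisimilar to $\mathcal M$ has at least $N$ worlds.*

*Proof.* 1. Choose one representative node for each isomorphism class of subtrees, and let $\bar x$ be the representative of $x$. As worlds take the root and the children of representatives. If a world $x$ is an $i$-child, let $R_i(x)$ consist of the $i$-children of its parent. Otherwise let $R_i(x)$ consist of the $i$-children of $\bar x$. Then (1) holds, and the reachable part unravels to the given tree.

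2\. A bisimulation of states lifts to walks with equal agent sequences. Conversely, restrict a bisimulation of the trees as above and relate the endpoints of related nodes $x,x'$. If $x,x'$ are not $i$-children, their $i$-children match the $i$-steps from the endpoints. Otherwise, by (1), the $i$-children of their parents do.

3\. By item 2, the tree of a bisimilar state also has $N$ such nodes. Their endpoints are distinct, since the agent sequence and the endpoint determine the subtree. ∎

From now on we pass freely between states and trees. A formula holds at a node if it holds at its endpoint. This depends on the tree only: $B_i\chi$ holds at $x$ iff $\chi$ holds at all $i$-children of $x$ or, if $x$ is an $i$-child, at all $i$-children of its parent. By transitivity, every world is the endpoint of a node.

A formula $\varphi$ in the *DBI normal form* of [15, Def. 13] amounts to a finite nonempty set $D$ of nonempty alternating sequences, closed under nonempty prefixes, with a propositional formula $\xi_\sigma$ for each $\sigma\in D$. It is equivalent to $\bigwedge_{i_1\dots i_k\in D}B_{i_1}\cdots B_{i_k}\xi_{i_1\dots i_k}$. In this notation, [15, Def. 16] reads as follows.

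**Definition 6** (Privatized update). The events of $\mathcal U_\varphi$ are the sequences in $D$, the empty sequence, which is the point, and a sink. The precondition of $\sigma\in D$ is $\xi_\sigma$, and the other two are $\top$. The only $i$-successor of $\sigma$ is $\sigma$ if $\sigma$ ends in $i$, is $\sigma i$ if $\sigma i\in D$, and is the sink otherwise. The sink sees only itself. A *privatized update* is a map $\mathcal M\mapsto\mathcal M\odot\mathcal U_\varphi$.

On trees, a privatized update is a *filter*: for each $\sigma\in D$, it deletes the nodes with agent sequence $\sigma$ that violate $\xi_\sigma$, together with their descendants. Finitely many trees carry finitely many valuations, and each subset of these is defined among them by a propositional formula. We may therefore specify a filter on given trees by saying which valuations it keeps at finitely many agent sequences.

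## 3 Recognizing Action Models: Privatized Updates as Tests

In this section we fix a formula $\theta$ and let $\mathcal K$ be the class of states in which $\theta$ holds at every world. We assume that $\mathcal K$ is nonempty. The choice $\theta=\top$ gives all states (K45), and $\theta=\bigwedge_i\widehat B_i\top$ gives those with consistent beliefs (KD45).

**Definition 7** (Operation, growth). An *operation* on $\mathcal K$ is a map $f$ from $\mathcal K$ to states such that $\mathcal M\simeq\mathcal N$ implies $f(\mathcal M)\simeq f(\mathcal N)$. Its *growth* $g_f(m)$ is the supremum, over $\mathcal M\in\mathcal K$ with $|\mathcal M|\le m$, of the least size of a state bisimilar to $f(\mathcal M)$. An action model $\mathcal U$ *induces* $f$ if, for every $\mathcal M\in\mathcal K$, it is applicable and $f(\mathcal M)\simeq\mathcal M\odot\mathcal U$.

Let $\Sigma$ be a finite set of formulas that contains $\theta$ and is closed under subformulas. Let $P$ be its set of atoms, and let $\Delta\subseteq P$. The *type* of a world is the set of formulas of $\Sigma$ true there. Its *tag* is the part of its valuation outside $P$. Changing tags does not change types.

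A *retagging* is any function $h$ from tags to tags, and $h\mathcal M$ results from applying it at every world. On finitely many states this is just a substitution of propositional formulas for the atoms outside $P$.

A privatized update is *silent* on $\mathcal M$ if every world $(v,\alpha)$ of $\mathcal M\odot\mathcal U_\varphi$ has the type of $v$. Equivalently, every node that survives the filter keeps its type.

**Definition 8** (Footprint). An operation $f$ has *footprint* $(\Sigma,\Delta)$ if the following hold for all $\mathcal M\in\mathcal K$.

- **Inertia:** the actual worlds of $\mathcal M$ and $f(\mathcal M)$ agree on the atoms outside $\Delta$.
- **Neutrality:** $f(h\mathcal M)\simeq hf(\mathcal M)$ for every retagging $h$.
- **Commutation:** $f(\mathcal M\odot\mathcal U_\varphi)\simeq f(\mathcal M)\odot\mathcal U_\varphi$ whenever $\mathcal U_\varphi$ is silent on $\mathcal M$ and $\varphi$ contains no atom of $\Delta$.

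**Example 9.** On trees, $f_3$ replaces each $a$-child $x$ of the root by copies $x_Z$ that keep a set $Z$ of at most one $b$-child of $x$, and all children of $x$ for other agents. This respects bisimilarity and retagging. It commutes with every filter, because deleting the member of $Z$ turns $x_Z$ into a duplicate of $x_\varnothing$. So $f_3$ has footprint $(\{\top\},\varnothing)$.

If $|\mathcal M|=m$, the output can be built from a root, at most $m(m+1)$ copies $v_Z$, one singleton $b$-cluster per world, and a copy of $\mathcal M$. If $\mathcal M$ has distinct valuations and total relations, Lemma 5(3) shows that $m^2$ worlds are needed. Hence $g_{f_3}(m)=\Theta(m^2)$.

A *$(\Sigma,\Delta)$-action model* is one whose preconditions are Boolean combinations of formulas of $\Sigma$ and whose postconditions assign only atoms of $\Delta$.

**Lemma 10** (Action models have footprints). *An operation induced by a $(\Sigma,\Delta)$-action model has footprint $(\Sigma,\Delta)$ and growth $O(m)$.*

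*Proof.* Inertia and the bound $m|E|$ are immediate. Neutrality holds because tags are neither tested nor overwritten.

For commutation, consider a world $v$, an event $\alpha$ of $\mathcal U_\varphi$, and an event $e$ of $\mathcal U$. By silence, a world $(v,\alpha)$ satisfies $\mathsf{pre}(e)$ iff $v$ does. As $\varphi$ avoids $\Delta$, a world $(v,e)$ satisfies $\mathsf{pre}(\alpha)$ iff $v$ does. So $((v,\alpha),e)\mapsto((v,e),\alpha)$ is an isomorphism between the results of the two orders. ∎

For the converse we will cut and paste trees, which requires control over types. Let $\mathcal T$ be the set of types of worlds of states in $\mathcal K$. Write $s\to_it$ if $s$ and $t$ contain the same formulas of the form $B_i\chi$, and $\chi\in t$ whenever $B_i\chi\in s$. The next lemma is the usual filtration argument.

**Lemma 11** (Typing). *Let $\tau$ map the nodes of a belief tree to $\mathcal T$. The tree belongs to $\mathcal K$ and $\tau$ gives the types of its nodes iff, for every node $x$ and agent $i$:*

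*(a) $\tau(x)$ and the valuation of $x$ contain the same atoms of $P$;*

*(b) $\tau(x)\to_i\tau(y)$ for every $i$-child $y$ of $x$;*

*(c) if $x$ is not an $i$-child and $B_i\chi\in\Sigma\setminus\tau(x)$, then $\chi\notin\tau(y)$ for some $i$-child $y$ of $x$.*

*Proof.* Necessity follows from (1) and the semantics. For sufficiency, we show by induction on $\psi\in\Sigma$ that $\psi$ holds at $x$ iff $\psi\in\tau(x)$. Atoms are covered by (a). The Boolean cases hold because $\tau(x)$ is the type of some world.

Let $\psi=B_i\chi$. If $x$ is not an $i$-child, use (b) and (c). If it is, then its parent is not, and $x$ agrees with its parent both on the truth of $\psi$ and, by (b), on membership of $\psi$. Finally, $\theta$ belongs to every type in $\mathcal T$. ∎

**Definition 12** (Test states). Let $r\in\mathcal T$ and $n\ge1$. Take an actual world $0$ of *sort* $r$ and worlds $(t,k)\in\mathcal T\times\{1,\dots,n\}$ of *sort* $t$ and *number* $k$. A world of sort $s$ has an $i$-arrow to $(t,k)$ iff $s\to_it$, and no arrow enters $0$. Each world satisfies exactly the atoms of $P$ in its sort. Its tag is its own name, under a fixed injection of names into tags. The *test state* $\mathcal I_{r,n}$ is the reachable part of this model.

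If $s\to_it$, then $s$ and $t$ have the same $\to_i$-successors, so (1) holds. Sorts satisfy (a) and (b) by definition. They satisfy (c) because each is realized in $\mathcal K$. Hence $\mathcal I_{r,n}\in\mathcal K$, and its sorts are its types.

Up to Theorem 18, fix an operation $f$ with footprint $(\Sigma,\Delta)$. The *mark* of a node is its valuation outside $\Delta$. For the rest of this section, traces record marks instead of full valuations. We first show that every output node descends from an input node.

**Lemma 13** (Origins). *For every $\mathcal M\in\mathcal K$, each trace of $f(\mathcal M)$ is a trace of $\mathcal M$.*

*Proof.* We begin with a weaker claim.

$(\ast)$ For $\mathcal N\in\mathcal K$, a mark that occurs at agent sequence $\sigma$ in $f(\mathcal N)$ occurs at $\sigma$ in $\mathcal N$.

For empty $\sigma$ this is inertia. Otherwise take the filter that keeps at $\sigma$, in both trees, exactly the marks occurring at $\sigma$ in $\mathcal N$. It can be written without atoms of $\Delta$. It deletes nothing from $\mathcal N$, so it is silent. By commutation, $f(\mathcal N)$ is bisimilar to its filtered version, which proves $(\ast)$.

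Fix a depth $d$. Obtain $G$ from $T(\mathcal M)$ by giving the nodes of depth at most $d$ fresh, pairwise distinct tags. A retagging turns $G$ back into $T(\mathcal M)$. By neutrality, it suffices to prove the lemma for $G$ up to depth $d$.

By $(\ast)$, each node $y$ of $f(G)$ of depth at most $d$ shares its mark and agent sequence with a unique node $o(y)$ of $G$. We must show that $o$ preserves parents. Suppose that $y'$ is a child of $y$ of depth at most $d$, and that the parent $z$ of $o(y')$ is not $o(y)$. Then $z$ and $o(y)$ have the same agent sequence $\sigma$, which is therefore nonempty.

Form $G^+$ by attaching a copy of the subtree at $z$ to the parent of $z$, with the same agent, and give all copied nodes one new tag. By Lemma 11, every node of $G^+$ has the type of its original. Consider two filters at $\sigma$ that test tags only. The first deletes the copy of $z$ and gives $G$. The second deletes $z$ and gives a tree $G'$ that differs from $G$ only in tags. Both are thus silent on $G^+$.

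Commutation with the first filter shows that the trace of $y'$ occurs in $f(G^+)$. This trace survives the second filter, because at $\sigma$ it has the tag of $o(y)$. By commutation it occurs in $f(G')$. But its last tag, that of $o(y')$, does not occur in $G'$. This contradicts $(\ast)$. ∎

Put $F_{r,n}:=T(f(\mathcal I_{r,n}))$. Distinct nodes of $T(\mathcal I_{r,n})$ have distinct traces. So each node $y$ of $F_{r,n}$ has a unique *origin* in $T(\mathcal I_{r,n})$, namely the node with the same trace. The sort and number of $y$ are those of its origin and can be read off its tag.

An *embedding* $\iota\colon T(\mathcal M)\to T(\mathcal I_{r,n})$ is an injection that preserves the root, the $i$-child relation for each $i$, and types. Define $\iota^*F_{r,n}$ by deleting the nodes whose origin is outside the range of $\iota$, and giving each node with origin $\iota(x)$ the tag of $x$.

**Lemma 14** (Transfer). *If $\mathcal M\in\mathcal K$ and $\iota\colon T(\mathcal M)\to T(\mathcal I_{r,n})$ is an embedding, then $T(f(\mathcal M))\simeq\iota^*F_{r,n}$.*

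*Proof.* Both trees are finitely branching, so it suffices to show that their truncations at each depth $d$ are bisimilar.

Build a tree $G$ from $T(\mathcal I_{r,n})$ as follows. Call the nodes of depth at most $d$ *top* and the others *old*. For each node $x$ of $T(\mathcal M)$ of depth $d$, attach the subtrees of the children of $x$ to $\iota(x)$, with the same agents, and call the added nodes *new*. Give the top nodes pairwise distinct tags. Give every other node a tag, different from these, that records its previous tag and whether it is old or new.

Each node of $G$ retains its type by Lemma 11. Indeed, (b) holds at the added edges because $\iota$ preserves types, and (c) holds because no child was removed.

Consider two filters that test tags only:

- $\Phi_1$ deletes the new nodes of depth $d+1$;
- $\Phi_2$ deletes the top nodes outside the range of $\iota$ and the old nodes of depth $d+1$.

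There are retaggings with $h_1\Phi_1G\cong T(\mathcal I_{r,n})$ and $h_2\Phi_2G\cong T(\mathcal M)$. Here $h_1$ restores the previous tags, while $h_2$ restores those of new nodes and gives each top node $\iota(x)$ the tag of $x$. In particular, both filters are silent on $G$. Commutation and neutrality yield
$$F_{r,n}\simeq h_1\Phi_1f(G),\qquad T(f(\mathcal M))\simeq h_2\Phi_2f(G).\tag{2}$$

By Lemma 13, a node $y$ of $f(G)$ of depth at most $d$ has the trace of a unique top node $z$. It survives $\Phi_1$, and after $h_1$ it has the trace that $z$ has in $T(\mathcal I_{r,n})$. It survives $\Phi_2$ iff $z=\iota(x)$ for some $x$, and then $h_2$ gives it the tag of $x$. So, up to depth $d$, the second right-hand side in (2) results from the first by applying $\iota^*$. Since $\iota^*$ acts according to traces, it preserves bisimilarity, and the claim follows. ∎

Thus $f$ is determined by the trees $F_{r,n}$. The remaining question is whether the trees with $n=1$ suffice.

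**Definition 15** (Canonical action model, impartial nodes). For $t\in\mathcal T$, let $\chi_t$ be the conjunction of the formulas in $t$ and the negations of those in $\Sigma\setminus t$. The action model $\mathcal U_r$ has the frame and the point of $f(\mathcal I_{r,1})$. An event of sort $t$ has precondition $\chi_t$, and its postcondition gives the atoms of $\Delta$ the values they have at that world of $f(\mathcal I_{r,1})$. The *canonical action model* $\mathcal U_f$ is the disjoint union of the $\mathcal U_r$ for $r\in\mathcal T$.

For a node $y$ of $F_{r,n}$, let $[y]$ be the bisimilarity class of its subtree after the number of $y$ itself, if it has one, is reset to $1$. Put
$$S_y(i,t,k):=\{[z]\mid z\text{ is an }i\text{-child of }y\text{ with sort }t\text{ and number }k\}.$$
The node $y$ is *impartial* if, for all $i$ and $t$, the set $S_y(i,t,k)$ does not depend on $k$.

For instance, if $n\ge2$, the copies $x_Z$ with $Z\neq\varnothing$ created by $f_3$ are not impartial, since each favors one number.

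Let $\mathcal M$ have an actual world of type $r$, and let $H$ be a tree whose tags carry sorts, with sort $r$ at the root. Define $\mathcal M\times H$ as the tree of pairs $(x,y)\in T(\mathcal M)\times H$ with equal agent sequences such that the types along the path to $x$ are the sorts along the path to $y$. A pair has the valuation of $y$ on $\Delta$ and that of $x$ elsewhere. Unfolding the definitions gives
$$T(\mathcal M\odot\mathcal U_f)\cong\mathcal M\times F_{r,1}.\tag{3}$$

**Lemma 16** (Impartial case). *If all nodes of $F_{r,n}$ are impartial, then $f(\mathcal M)\simeq\mathcal M\odot\mathcal U_f$ for every $\mathcal M\in\mathcal K$ with $|\mathcal M|\le n$ whose actual world has type $r$.*

*Proof.* Let $h$ reset all numbers to $1$. Then $h\mathcal I_{r,n}\simeq\mathcal I_{r,1}$, so $hF_{r,n}\simeq F_{r,1}$ by neutrality. The construction $\mathcal M\times H$ ignores numbers and preserves bisimilarity in $H$. By (3), therefore, $T(\mathcal M\odot\mathcal U_f)\simeq\mathcal M\times F_{r,n}$.

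Give the worlds of $\mathcal M$ distinct numbers from $1$ to $n$. Replacing each non-initial world of a walk by its type and number defines an embedding $\iota$. By Lemma 14, it remains to show that $\iota^*F_{r,n}\simeq\mathcal M\times F_{r,n}$.

Relate a node $y$ with origin $\iota(x)$ to a pair $(x,y')$ whenever $[y]=[y']$, with classes and numbers taken in $F_{r,n}$. The roots are related. Related nodes agree with $x$ outside $\Delta$, and with each other on $\Delta$.

**Forth.** Let $z$ be an $i$-child of $y$ with origin $\iota(x')$. Since $[y]=[y']$, there is an $i$-child $z'$ of $y'$ with $[z']=[z]$. Its sort is the type of $x'$. So $(x',z')$ is an $i$-child of $(x,y')$ related to $z$.

**Back.** Let $(x',z')$ be an $i$-child of $(x,y')$, where $z'$ has sort $t$ and number $k'$. Then $[z']\in S_{y'}(i,t,k')=S_y(i,t,k')$. Let $k$ be the number of the endpoint of $x'$. By impartiality, $[z']\in S_y(i,t,k)$. The child of $y$ that witnesses this has origin $\iota(x')$ and is related to $(x',z')$. ∎

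**Lemma 17** (Partial case). *If some node of $F_{r,n}$ is not impartial, then every state bisimilar to $f(\mathcal I_{r,n})$ has at least $n^2$ worlds.*

*Proof.* The arrows of $\mathcal I_{r,n}$ do not depend on numbers. So for $d\ge1$, applying a fixed permutation to the $d$-th number of every walk is a bijective embedding of $T(\mathcal I_{r,n})$ into itself. By Lemma 14, permuting the numbers at one depth of $F_{r,n}$ gives a bisimilar tree. The same then holds for independent permutations at two depths.

A permutation at depth $1$ changes no class $[z]$ at that depth. It follows that the root is impartial. Let $y$ be a node that is not impartial, at depth $d\geq1$, and choose $i,t$ such that the function $k\mapsto S_y(i,t,k)$ is not constant. One of its values is taken exactly $j$ times with $0<j<n$. So the function has at least $\binom nj\ge n$ distinct rearrangements.

By permuting at depths $d$ and $d+1$, we can give $y$ any of $n$ numbers and, independently, any of these rearrangements. Both the number and the function are determined by the bisimilarity class of the subtree. Each permuted tree is bisimilar to $F_{r,n}$. Hence $F_{r,n}$ has $n^2$ nodes with the agent sequence of $y$ and pairwise non-bisimilar subtrees, and Lemma 5(3) applies. ∎

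**Theorem 18** (Characterization of action models). *Let $f$ be an operation on $\mathcal K$.*

1. *If $f$ has footprint $(\Sigma,\Delta)$, then either $\mathcal U_f$ induces $f$, or*
$$g_f(m)\ \ge\ \left\lfloor\frac{m-1}{|\mathcal T|}\right\rfloor^2\qquad\text{for all sufficiently large }m.$$
2. *$f$ is induced by a $(\Sigma,\Delta)$-action model iff it has footprint $(\Sigma,\Delta)$ and $g_f(m)=o(m^2)$.*
3. *$f$ is induced by an action model iff it has some footprint and $g_f(m)=o(m^2)$.*

*Proof.* 1. Suppose that, for infinitely many $n$, all nodes of all trees $F_{r,n}$ are impartial. Then Lemma 16 covers every state in $\mathcal K$. Otherwise, since $|\mathcal I_{r,n}|\le|\mathcal T|n+1$, Lemma 17 gives $g_f(|\mathcal T|n+1)\ge n^2$ for all large $n$. The bound follows because $g_f$ is monotone.

2\. Combine item 1 with Lemma 10, noting that $\mathcal U_f$ is a $(\Sigma,\Delta)$-action model.

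3\. Every action model is a $(\Sigma,\Delta)$-action model for suitable $\Sigma$ and $\Delta$. ∎

Enlarging $\Delta$ only weakens Definition 8, so in item 3 one may always take $\Delta=P$. This is the form stated in the abstract.

**Corollary 19** (Depth of preconditions). *Let $f$ be induced on all states by an action model without postconditions whose atoms lie in a finite set $P$. Let $L_d$ be the set of formulas over $P$ of modal depth at most $d$. Then $f$ is induced by an action model with preconditions in $L_d$ and no postconditions iff $f$ commutes, on each state, with every privatized update that preserves the truth values of $L_d$ at all surviving worlds.*

*Proof.* The set $L_d$ is finite up to equivalence. Let $\Sigma\subseteq L_d$ consist of $\top$, $P$, and the subformulas of a finite set of representatives. Inertia, neutrality, and linear growth hold for $f$. Apply Theorem 18(2) with $\Delta=\varnothing$. ∎

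**Example 20** (The hypotheses are needed). Let $\theta=\top$.

- The operation $f_3$ has a footprint and growth $\Theta(m^2)$. So no action model induces it, and the bound in Theorem 18 is sharp.
- Exchanging $R_a$ and $R_b$ satisfies inertia and neutrality and has linear growth. It can make $B_a\bot$ false, which no action model does.
- Deleting every non-root node at which all atoms are true satisfies inertia, commutes with all filters, and has growth at most $m+1$. It is not neutral for any finite $P$, so no action model induces it.

## 4 The Role of Order Independence

We return to the first question of the introduction. In this section operations are defined on all states, and action models have no postconditions.

**Definition 21** (Order independence). An operation is *order-independent* if it preserves the valuation of the actual world and commutes, up to bisimilarity, with every privatized update on every state.

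An action model is *propositional* if its preconditions are. It is *deterministic* if, for each $i$, distinct $i$-successors of an event have incompatible preconditions. Following [15], it is *idempotent* if $(\mathcal M\odot\mathcal U)\odot\mathcal U$ and $\mathcal M\odot\mathcal U$ are defined and isomorphic for every state $\mathcal M$.

**Corollary 22.** *An operation is induced by a propositional action model iff it is order-independent, is neutral for some finite $P$, and has growth $o(m^2)$. In particular, an operation induced by an action model is order-independent iff it is induced by a propositional one.*

*Proof.* Apply Theorem 18(2) with $\Sigma=P\cup\{\top\}$ and $\Delta=\varnothing$. For this $\Sigma$, every privatized update is silent. ∎

The models $\mathcal U_\varphi$ are deterministic, and their idempotence [15, Thm. 28] rests on this. One might hope to make other order-independent updates idempotent by modal preconditions that detect a repeated message. The next theorem shows that this is impossible. A *$P$-trace* is a trace with all valuations restricted to $P$.

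**Theorem 23** (Iteration without blow-up). *For an order-independent operation $f$, the following are equivalent, where 2 and 3 allow arbitrary preconditions.*

1. *$f$ is induced by a deterministic propositional action model.*
2. *$f$ is induced by an idempotent action model.*
3. *$f$ is induced by an action model $\mathcal U$ such that, for every state $\mathcal M$, the sizes of the iterates $\mathcal M\odot\mathcal U\odot\dots\odot\mathcal U$ are bounded.*

*Proof.* $1\Rightarrow2$. We argue as in [15]. Both updates select the same point. If $((v,e),e)$ has an $i$-successor $((u,e'),e'')$, then $e'$ and $e''$ are $i$-successors of $e$ whose preconditions hold under one valuation, so $e'=e''$. Hence $(v,e)\mapsto((v,e),e)$ is an isomorphism.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Let $P$ be the set of atoms of $\mathcal U$, and put $\Sigma=P\cup\{\top\}$. Types and sorts are then just valuations on $P$. By Theorem 18, $\mathcal U_f$ induces $f$. Bisimulation contraction preserves (1), so we may assume that no $f(\mathcal I_{r,1})$ has distinct bisimilar worlds. We show that each $\mathcal U_r$ is deterministic.

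Write $F=F_{r,1}$, and let $L$ be its set of $P$-traces. For $k\ge1$, let $\mathcal N_k$ result from updating $\mathcal I_{r,1}$ with $\mathcal U$ exactly $k$ times. The $P$-traces of $\mathcal N_1$ form $L$. By (3), each further update intersects the set of $P$-traces with $L$, so the same holds for every $\mathcal N_k$.

Let $\mathcal N$ be $\mathcal N_k$ with pairwise distinct tags on its worlds. Then $\mathcal N\odot\mathcal U$ has the same frame as $\mathcal N_{k+1}$, and its tree is bisimilar to $\mathcal N\times F$. Every node of $T(\mathcal N)$ occurs in a pair of $\mathcal N\times F$ and is identified by its trace. So every alternating root walk of $\mathcal N$ lifts to $\mathcal N\odot\mathcal U$. The projection $\mathcal N\odot\mathcal U\to\mathcal N$ is therefore onto, and $|\mathcal N_{k+1}|\ge|\mathcal N_k|$.

By boundedness, equality holds for some $k$. For this $k$ the projection is a bijection, so lifts are unique and
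$$\mathcal N\times F\simeq T(\mathcal N\odot\mathcal U)\cong T(\mathcal N).$$
Each pair $(x,y)$ is thus bisimilar to a node of $T(\mathcal N)$ with the same trace, which can only be $x$.

Now let $y\in F$ have $P$-trace $u$, and suppose that the extension of $u$ by agent $i$ and valuation $t$ is in $L$. Choose $x\in T(\mathcal N)$ with $P$-trace $u$ and an $i$-child of type $t$. Then $(x,y)$ has such a child, and hence so does $y$. This shows that having the same $P$-trace is a bisimulation on $F$. As in the proof of Lemma 5(2), nodes with the same $P$-trace have bisimilar, hence equal, endpoints.

By (1), any two $i$-successors of an event of $\mathcal U_r$ are the endpoints of $i$-children of a single node of $F$. If they are distinct, their sorts must therefore differ, and their preconditions are incompatible. ∎

For example, on a test state with $p\in P$, the report $f_1$ produces non-bisimilar $a$-children of the root with equal valuations. A deterministic action model cannot do this. So every action model for $f_1$ has unbounded iterates on some state.

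We finally ask which goals can be enforced order-independently. Here we need no assumption on neutrality or growth.

**Definition 24** (Conflict-free synthesis, guarded clause). A *conflict-free synthesis* for a formula $\gamma$ is an order-independent operation $f$ such that $f(\mathcal M)\vDash\gamma$ for all $\mathcal M$, and $f(\mathcal M)\simeq\mathcal M$ whenever $\mathcal M\vDash\gamma$. A *guarded DBI clause* is a formula
$$\xi_0\to B_{i_1}\bigl(\xi_1\to B_{i_2}(\cdots(\xi_{k-1}\to B_{i_k}\xi_k)\cdots)\bigr),$$
where $k\ge1$, the $\xi_j$ are propositional, and $i_1\dots i_k$ is alternating.

Up to equivalence, DBI goals are the conjunctions of clauses whose guards $\xi_0,\dots,\xi_{k-1}$ are all $\top$.

**Theorem 25** (Conflict-free goals). *A formula $\gamma$ has a conflict-free synthesis iff it is equivalent on states to a finite, possibly empty, conjunction of guarded DBI clauses. In that case some conflict-free synthesis is induced by a deterministic propositional action model. If $\gamma$ is in DBI normal form, every conflict-free synthesis for it is induced by $\mathcal U_\gamma$.*

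*Proof.* Let $\gamma$ be a conjunction of clauses with atoms in a finite set $P$. A clause fails exactly when some node has agent sequence $i_1\dots i_k$ and the valuations on its path satisfy $\xi_0,\dots,\xi_{k-1},\neg\xi_k$. Let $f$ delete all such nodes, with their descendants. It makes $\gamma$ true and fixes the models of $\gamma$. It acts according to traces, so it respects bisimilarity and commutes with filters.

For each valuation $r$ on $P$, the $P$-traces that begin with $r$ and survive this deletion form a belief tree. Turn this tree into a state as in Lemma 5(1), and read each valuation on $P$ as a precondition. The disjoint union over $r$ is a deterministic propositional action model that induces $f$.

Conversely, let $f$ be a conflict-free synthesis for $\gamma$. For a trace $u$, let $\mathcal P_u$ be the tree consisting of a single path with trace $u$. Let $\mathcal M$ be a finite tree whose nodes have pairwise distinct valuations. We claim that
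$$\mathcal M\vDash\gamma\quad\Longleftrightarrow\quad\mathcal P_u\vDash\gamma\ \text{ for every trace }u\text{ of }\mathcal M.\tag{4}$$

For a trace $u$ of $\mathcal M$ or of $f(\mathcal M)$, let $\Phi_u$ keep, in both trees, exactly the nodes whose trace is a prefix of $u$. The two roots have the same valuation, so $\Phi_u$ is a filter: it prescribes one valuation at each agent sequence along $u$, and $\bot$ at the sequences that leave $u$ in one step. It turns $\mathcal M$ into $\mathcal P_{u'}$, where $u'$ is the longest prefix of $u$ occurring in $\mathcal M$.

If $\mathcal M\vDash\gamma$ and $u$ is a trace of $\mathcal M$, then
$$\mathcal P_u=\Phi_u\mathcal M\simeq\Phi_uf(\mathcal M)\simeq f(\mathcal P_u)\vDash\gamma .$$

If the right-hand side of (4) holds, then $\Phi_uf(\mathcal M)\simeq f(\Phi_u\mathcal M)\simeq\Phi_u\mathcal M$ for every trace $u$ of either tree. Taking $u$ from $f(\mathcal M)$ shows that all traces of $f(\mathcal M)$ occur in $\mathcal M$. Taking $u$ from $\mathcal M$ shows that every node of $f(\mathcal M)$ whose trace is $u$ without its last step has a child with trace $u$. So equality of traces is a bisimulation, and $\mathcal M\simeq f(\mathcal M)\vDash\gamma$. This proves (4).

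Let $\gamma$ have modal depth $d$ and atoms $P$. Given any state, cut its tree at depth $d$ and separate the nodes by atoms outside $P$. This does not affect the truth of $\gamma$. By (4), a state therefore satisfies $\gamma$ iff it has no *bad* $P$-trace, that is, no $P$-trace $u$ with at most $d$ steps and $\mathcal P_u\nvDash\gamma$.

A trace $u$ with no steps is not bad. Indeed, the filter that deletes all nodes of depth $1$ fixes $\mathcal P_u$, so order independence gives $f(\mathcal P_u)\simeq\mathcal P_u$. Each of the finitely many bad traces thus has at least one step, and its absence is expressed by a guarded clause.

Finally, let $\gamma$ be in DBI normal form. Its filter deletes nothing from a model of $\gamma$ and always makes $\gamma$ true. Hence
$$f(\mathcal M)\simeq f(\mathcal M)\odot\mathcal U_\gamma\simeq f(\mathcal M\odot\mathcal U_\gamma)\simeq\mathcal M\odot\mathcal U_\gamma .\qquad∎$$

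**Example 26.** The goal $B_a(p\to B_bq)$ has a conflict-free synthesis. The goal $B_a(B_bp\lor B_b\neg p)$ has none, because it holds on every single path but is not valid, which contradicts (4). The report $f_1$ does achieve this goal order-independently, but it also alters states in which the goal already holds. The goal $\neg B_ap$ has no conflict-free synthesis either, since it fails on one-node trees.

## 5 Conclusions

On finite K45 and KD45 models over infinitely many atoms, privatized updates suffice to recognize action models. Among the operations that respect bisimilarity, (i) a finite footprint and subquadratic growth characterize those induced by action models, (ii) the footprint determines which preconditions and postconditions suffice, and (iii) no operation with a footprint has growth strictly between linear and quadratic.

For total operations on K45 models without factual change, commutation with all privatized updates singles out the propositional action models among all action models. Bounded iteration then singles out the deterministic ones. The goals of [15], extended by propositional guards, are exactly those that have a conflict-free synthesis.

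*Future work.* We do not know which growth rates above quadratic an operation with a footprint can have, in particular whether a polynomial rate must have an integer exponent. A version of Theorem 18 for S5 would need other tests. Theorem 25 uses states with inconsistent beliefs, and we leave its analogue for serial states open.

## References

[1] A. Achilleos. An undecidability proof for the plan existence problem. arXiv:2604.22736, 2026.

[2] A. Baltag, L. S. Moss, and S. Solecki. The logic of public announcements, common knowledge, and private suspicions. In *TARK*, 1998.

[3] J. van Benthem, J. Gerbrandy, T. Hoshi, and E. Pacuit. Merging frameworks for interaction. *Journal of Philosophical Logic*, 38, 2009.

[4] A. J. Bernstein. Analysis of programs for parallel processing. *IEEE Transactions on Electronic Computers*, EC-15, 1966.

[5] P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

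[6] M. Bojańczyk. Transducers with origin information. In *ICALP*, 2014.

[7] L. Bozzelli, H. van Ditmarsch, T. French, J. Hales, and S. Pinchinat. Refinement modal logic. *Information and Computation*, 239, 2014.

[8] H. van Ditmarsch, W. van der Hoek, and B. Kooi. *Dynamic Epistemic Logic*. Springer, 2007.

[9] J. van Eijck, J. Ruan, and T. Sadzik. Action emulation. *Synthese*, 185, 2012.

[10] J. van Eijck, F. Sietsma, and Y. Wang. Composing models. *Journal of Applied Non-Classical Logics*, 21, 2011.

[11] J. Engelfriet and S. Maneth. Macro tree translations of linear size increase are MSO definable. *SIAM Journal on Computing*, 32, 2003.

[12] D. Klein and R. K. Rendsvig. Convergence, continuity and recurrence in dynamic epistemic logic. In *LORI*, 2017. arXiv:1709.00359.

[13] B. Löwe, E. Pacuit, and A. Witzel. DEL planning and some tractable cases. In *LORI*, 2011.

[14] B. Rodenhäuser. *Updating Epistemic Uncertainty*. Master's thesis, ILLC, University of Amsterdam, 2001.

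[15] T. Schlögl, R. Kuznets, and G. Cignarale. Consistent update synthesis via privatized beliefs. arXiv:2406.10010, 2024.

[16] M. Shapiro, N. Preguiça, C. Baquero, and M. Zawirski. Conflict-free replicated data types. In *SSS*, 2011.

[17] P. Wadler. Theorems for free! In *FPCA*, 1989.

[18] Y. Wang and G. Aucher. An alternative axiomatization of DEL and its applications. In *IJCAI*, 2013.

[19] E. Yamada. Properties of public announcements as operators: commutativity, monotonicity, idempotence, fixed points, and stabilization. arXiv:2611.11911, 2026.

[20] Q. Yu, X. Wen, and Y. Liu. Multi-agent epistemic explanatory diagnosis via reasoning about actions. In *IJCAI*, 2013.
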